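# On the conservativeness of polynomial solutions of jointly convex programs with symmetric parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a program which is jointly convex in its unknowns and in $m$ parameters, and solvable for every parameter value in a centrally symmetric convex body $K$. We estimate the factor by which $K$ must be shrunk, in the worst case, for a polynomial solution of degree $d\ge 2$ to exist. For every such $K$, this factor lies between $\sqrt m/d$ and $1+7\sqrt m/d^{1/4}$, whatever the size and conditioning of the program. For every symmetric polytope with polynomially many vertices or polynomially many facets, and for $d\le m$, its order is $\sqrt{m/d}$ up to logarithmic factors. For general symmetric bodies, the worst-case exponent of $d$ is only located between $1/4$ and $1/2$.

## 1 Introduction

When the unknowns of an uncertain convex program may depend on the uncertain parameters, it is customary to restrict this dependence to polynomials of a fixed degree. Bliman and Prieur [8], extending [7], proved that nothing is lost in the limit: a continuous convex program which is strictly feasible on a compact parameter set has a polynomial solution. Their argument combines Michael's selection theorem with Weierstrass' theorem, and says nothing about a prescribed degree. Yet a polynomial of degree $d$ in $m$ parameters has $\binom{m+d}{d}$ coefficients, so with many parameters the degrees of interest are much smaller than $m$.

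For robust problems whose unknowns do not depend on the parameters, the quality of an approximation is measured by its *level of conservativeness*: the factor by which the parameter set must be shrunk for the approximation to succeed [4]. The introduction of [8] recalls such estimates, but none is obtained there for polynomial solutions. We provide them for jointly convex programs on symmetric parameter sets. This class contains the linear, conic quadratic and semidefinite programs with fixed recourse and affinely perturbed right-hand side.

Earlier guarantees mainly concern affine solutions, introduced in [3]. For linear programs satisfying sign conditions, their loss in cost is $O(\sqrt m)$ [5]; piecewise affine solutions are studied in [2]. The polynomial hierarchy is developed in [6], and reformulations for quadratic solutions are given in [16]. Positive polynomial kernels, which are closely related to our problem, have been constructed on the sphere and the cube by means of their orthogonal polynomials [10, 14]. For arbitrary symmetric bodies, the closest result we know is due to Barvinok [1]: for $d\le m$, such a body is within a factor $O(\sqrt{m/d})$ of a polytope with $O\big(\binom{m+d}{d}\big)$ vertices. That result does not provide barycentric weights of low degree, which is what is needed here.

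We show that on every symmetric body, the level of conservativeness is at least $m$ for affine solutions and of order $\sqrt m$ for quadratic ones. It then decreases like a power of the degree, from a degree which does not depend on $m$. To our knowledge, no such estimate was available. The upper bound rests on a matrix inequality (Proposition 6), which takes the place of orthogonal polynomials.

Section 2 contains the statements. Theorem 1 treats all symmetric bodies, Corollary 2 concerns optimal values, and Theorem 3 gives the exact order, up to logarithms, for polytopes with few vertices or few facets. The proofs occupy Section 3.

## 2 Existence of low-degree solutions

Throughout, $K\subset\mathbb R^m$ is a *symmetric convex body*: it is compact and convex, has non-empty interior, and $K=-K$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

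Let $\mathcal C\subset\mathbb R^n$ be a proper cone. We write $\alpha\le_{\mathcal C}\alpha'$ if $\alpha'-\alpha\in\mathcal C$, and $\alpha<_{\mathcal C}\alpha'$ if $\alpha'-\alpha\in\operatorname{int}\mathcal C$. A map $G:\mathbb R^p\times K\to\mathbb R^n$ is called *admissible* if it is $\mathcal C$-convex with respect to the pair $(x,\delta)$ and

$$\forall\delta\in K,\ \exists x\in\mathbb R^p,\quad G(x,\delta)<_{\mathcal C}0 .$$

**Definition.** The *level of conservativeness* $\theta_d(K)$ is the infimum of the numbers $\theta\ge1$ with the following property. For all $n,p,\mathcal C$ and every admissible $G$, there is a polynomial map $x^*$ of total degree at most $d$ such that

$$\forall\delta\in\theta^{-1}K,\quad G(x^*(\delta),\delta)<_{\mathcal C}0 . \tag{1}$$

Convexity in $x$ alone, as assumed in [8], would make this quantity infinite. Indeed, for given $d$ and $\theta$, the constraint $|x-\delta_1^{d+1}|<\eta$ has no solution of degree $d$ on $\theta^{-1}K$ when $\eta$ is small.

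**Theorem 1.** *For every symmetric convex body $K\subset\mathbb R^m$ and every $d\ge2$,*

$$\frac{\sqrt m}{d}\ \le\ \theta_d(K)\ \le\ 1+\frac{7\sqrt m}{d^{1/4}} .$$

*Moreover, $\theta_1(K)\ge m$ and $\theta_2(K)\le\sqrt m$.*

Thus, for $1\le t\le\sqrt m$, degree $O(t^4)$ always brings the level of conservativeness below $2\sqrt m/t$, and degree at least $t/2$ is always needed. The bounds do not involve the number of unknowns or constraints, the cone, or a feasibility margin. They concern existence only, and say nothing about the cost of computing $x^*$.

The consequence for optimal values is as follows.

**Corollary 2.** *Let $G$ be admissible on the symmetric convex body $K$, and let $g:\mathbb R^p\times K\to\mathbb R$ be jointly convex. For $L\subset K$, put*

$$\gamma(L)=\sup_{\delta\in L}\ \inf\{g(x,\delta):G(x,\delta)<_{\mathcal C}0\},\qquad \gamma_d(L)=\inf_{x^*}\ \sup_{\delta\in L}g(x^*(\delta),\delta),$$

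*where $x^*$ ranges over the polynomial maps of degree at most $d$ which are strictly feasible on $L$. If $\theta>\theta_d(K)$, in particular if $d\ge2$ and $\theta>1+7\sqrt m\,d^{-1/4}$, then*

$$\gamma(\theta^{-1}K)\le\gamma_d(\theta^{-1}K)\le\gamma(K).$$

For polytopes given by a short list of vertices or of inequalities, the two exponents of Theorem 1 can be made to meet.

**Theorem 3.** *Let $K\subset\mathbb R^m$ be a symmetric convex body, and let $d\ge2$.*

*(i) If $K$ is a polytope with $N$ vertices, then*

$$\frac{c}{\log N}\sqrt{\frac md}\ \le\ \theta_d(K)\ \le\ 1+C\,(\log (Nd))^{1/4}\sqrt{\frac md}.$$

*(ii) If $K$ is a polytope with $N$ facets, then*

$$\frac{c}{\sqrt{\log N}}\sqrt{\frac md}\ \le\ \theta_d(K)\ \le\ 1+C\sqrt{\log N}\,\sqrt{\frac md}.$$

*(iii) If $K$ is an ellipsoid, then $c\sqrt{m/d}\le\theta_d(K)\le1+C\sqrt{m/d}$.*

The lower bounds hold for each individual $K$, and already for systems of linear inequalities (Lemma 4). In particular, if $N$ is polynomial in $m$, the degree needed to reach a level of conservativeness of $2$ is $m$ up to logarithmic factors, whatever the shape of the symmetric polytope.

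We have not closed the gap for general bodies. By Theorems 1 and 3(iii), for $2\le d\le m$ the supremum of $\theta_d(K)$ over symmetric bodies lies between $c\sqrt m\,d^{-1/2}$ and $C\sqrt m\,d^{-1/4}$. Its exact order remains open.

## 3 Proof of the results

### 3.1 Polynomial barycentric weights

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $\mathbb R^m$, and let $\mathcal P_d^+$ be the cone of those which are nonnegative on $K$. A *$(d,\theta)$-scheme* is a finite family of polynomials $q_\ell\in\mathcal P_d^+$ and points $y_\ell\in K$ such that

$$\sum_\ell q_\ell(\delta)=1,\qquad \sum_\ell q_\ell(\delta)\,y_\ell=\frac\delta\theta . \tag{2}$$

Taking the divergence of the second identity gives

$$\sum_\ell\langle\nabla q_\ell(\delta),y_\ell\rangle=\frac m\theta . \tag{3}$$

**Lemma 4.** *The number $\theta_d(K)$ is the infimum of the $\theta\ge1$ for which a $(d,\theta)$-scheme exists. It is unchanged if its definition is restricted to linear systems $Ax+B\delta<b$.*

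*Proof.* Given a scheme and an admissible $G$, choose $x_\ell$ with $G(x_\ell,y_\ell)<_{\mathcal C}0$, and set $x^*(\delta)=\sum_\ell q_\ell(\theta\delta)x_\ell$. For $\delta\in\theta^{-1}K$, the pair $(x^*(\delta),\delta)$ is a convex combination of the pairs $(x_\ell,y_\ell)$. This gives (1).

Conversely, suppose that every admissible linear system has a solution of degree at most $d$ on $\theta^{-1}K$. Let $\theta'>\theta$, and choose finitely many $y_\ell\in K$ whose convex hull contains $(\theta/\theta')K$. For $0<\eta\le1$, the system

$$x_\ell>-\eta,\qquad \Big|\sum_\ell x_\ell-1\Big|<\eta,\qquad \Big\|\sum_\ell x_\ell y_\ell-\frac{\theta}{\theta'}\delta\Big\|_\infty<\eta$$

is admissible. Its polynomial solutions are bounded on $\theta^{-1}K$ independently of $\eta$, so a subsequence converges in coefficients as $\eta\to0$. If $x^*$ is the limit, the polynomials $q_\ell(\delta)=x^*_\ell(\delta/\theta)$ form a $(d,\theta')$-scheme. ∎

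The problem is invariant under linear changes of parameters, so we may normalize $K$ by the following result [13]. We write $|\cdot|$ for the Euclidean norm.

**Theorem (John).** *After a linear change of variables, $K$ is contained in the Euclidean unit ball, and there is a finitely supported symmetric probability measure $\sigma$ on $\{z\in K:|z|=1\}$ such that $\int zz^T\,d\sigma(z)=I/m$.*

This normalization is assumed from now on. Attach to each point $z$ of the support of $\sigma$, and to the origin, the polynomials

$$q_z(\delta)=\tfrac12\,\sigma(z)\big(1+\sqrt m\,\langle z,\delta\rangle\big)^2,\qquad q_0(\delta)=\tfrac12\big(1-|\delta|^2\big). \tag{4}$$

Since the odd moments of $\sigma$ vanish, they form a $(2,\sqrt m)$-scheme.

Schemes of higher degree will be obtained by duality.

**Lemma 5.** *If no $(d,\theta)$-scheme exists, then there are a probability measure $\mu$ with finite support $S\subset K$ and a map $f:S\to\mathbb R^m$ such that*

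$$\Big|\int q\,\langle f,y\rangle\,d\mu\Big|\le\int q\,d\mu\qquad\text{for all } q\in\mathcal P_d^+,\ y\in K, \tag{5}$$

*and $\int\langle f(\delta),\delta\rangle\,d\mu(\delta)>\theta$.*

*Proof.* Consider the convex cone in $\mathcal P_d\times\mathcal P_d^m$ generated by the pairs $(q,qy)$, with $q\in\mathcal P_d^+$ and $y\in K$. It is closed, because the generators with $\int_Kq=1$ form a compact subset of a hyperplane avoiding the origin. By assumption it does not contain $(1,\delta/\theta)$. Hence there are linear functionals $L_0,\dots,L_m$ on $\mathcal P_d$ with

$$\sum_{j=1}^m y_jL_j(q)\le L_0(q)\quad(q\in\mathcal P_d^+,\ y\in K),\qquad \sum_{j=1}^mL_j(\delta_j)>\theta L_0(1).$$

Taking $y=0$ shows that $L_0\ge0$ on $\mathcal P_d^+$. The cone generated by evaluations at points of $K$ is also closed, so $L_0$ is integration against a finitely supported positive measure $\mu$ on $K$.

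Add to $\mu$ small masses at finitely many points of $K$, so that no nonzero element of $\mathcal P_d$ vanishes on its support. Both inequalities persist, and each $L_j$ can now be written as $q\mapsto\int qf_j\,d\mu$. It remains to normalize $\mu$ and to use $K=-K$. ∎

### 3.2 Proof of Theorem 1

The bound $\theta_2(K)\le\sqrt m$ follows from (4). An affine function $q\ge0$ on $K$ satisfies $\langle\nabla q,y\rangle\le q(0)$ for $y\in K$, so (3) gives $\theta_1(K)\ge m$.

**A matrix inequality.** Let $\mu$ be a probability measure with finite support $S\subset K$. The real space $L^2(\mu)$ has the orthonormal basis $e_\delta=\mathbf 1_{\{\delta\}}/\sqrt{\mu(\delta)}$, $\delta\in S$. Let $X_j$ be the operator of multiplication by $\delta_j$. For $\lambda>0$, let $\Gamma$ be the operator with matrix

$$\Gamma_{\delta\delta'}=\sqrt{\mu(\delta)\mu(\delta')}\ e^{-\lambda|\delta-\delta'|^2/2}.$$

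Let $\xi$ be a Gaussian vector with law $N(0,\lambda I)$, and put $\hat u(\xi)=\int u(\delta)e^{i\langle\xi,\delta\rangle}d\mu(\delta)$. Then

$$\langle u,\Gamma u\rangle=\mathbb E\,|\hat u(\xi)|^2. \tag{6}$$

Thus $\Gamma$ is positive definite. Its trace is $1$.

**Proposition 6.** *Let $F_1,\dots,F_m$ be symmetric operators on $L^2(\mu)$ such that $F(y)=\sum_jy_jF_j$ has norm at most $1$ for every $y\in K$. Then*

$$\sum_j\operatorname{tr}(\Gamma F_jX_j)\le1+\sqrt m\,\lambda^{-1/4}.$$

The proof borrows two standard devices. Estimate (8) below is of the kind used for quantum Fisher information [12], and the integral representation of a harmonic mean comes from the theory of matrix means [11].

*Proof.* By John's theorem,

$$\sum_jF_j^2=m\int F(z)^2\,d\sigma(z)\preceq mI. \tag{7}$$

Next, since $\mathbb E\big[\xi_je^{i\langle\xi,w\rangle}\big]=i\lambda w_je^{-\lambda|w|^2/2}$, we have for every $u\in L^2(\mu)$ and $\delta'\in S$

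$$\big\langle u,(X_j\Gamma-\Gamma X_j)e_{\delta'}\big\rangle=\frac{\sqrt{\mu(\delta')}}{i\lambda}\ \mathbb E\big[\xi_je^{-i\langle\xi,\delta'\rangle}\hat u(\xi)\big].$$

By (6) and the Cauchy–Schwarz inequality, the square of this number is at most $\lambda^{-1}\mu(\delta')\langle u,\Gamma u\rangle$. Therefore $\|\Gamma^{-1/2}(X_j\Gamma-\Gamma X_j)e_{\delta'}\|^2\le\mu(\delta')/\lambda$. Summing over $\delta'$ and $j$ gives the Hilbert–Schmidt estimate

$$\sum_j\big\|\Gamma^{-1/2}(X_j\Gamma-\Gamma X_j)\big\|_{HS}^2\le\frac m\lambda. \tag{8}$$

Now take an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\omega_a>0$. Let $X_{ab},F_{ab}\in\mathbb R^m$ collect the $(a,b)$ entries of the $X_j$ and of the $F_j$ in this basis. Both are symmetric in $a,b$. Fix $M\ge1$ and put

$$A_{ab}=\frac{\omega_a+\omega_b}{2},\qquad R_{ab}=\frac{(\omega_a-\omega_b)^2}{4M^2\omega_a\omega_b}.$$

After symmetrization in $a,b$, the estimates (7) and (8) yield

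$$\sum_{a,b}A_{ab}|F_{ab}|^2\le m,\qquad \sum_{a,b}A_{ab}R_{ab}|X_{ab}|^2\le\frac{m}{4M^2\lambda}. \tag{9}$$

The quantity to be bounded is $\sum_{a,b}A_{ab}\langle F_{ab},X_{ab}\rangle=T_1+T_2$, where

$$T_1=\sum_{a,b}\frac{A_{ab}}{1+R_{ab}}\langle F_{ab},X_{ab}\rangle,\qquad T_2=\sum_{a,b}\frac{A_{ab}R_{ab}}{1+R_{ab}}\langle F_{ab},X_{ab}\rangle .$$

Since $R/(1+R)\le\sqrt R/2$, the Cauchy–Schwarz inequality and (9) give

$$T_2\le\frac{m}{4M\sqrt\lambda}.$$

To bound $T_1$, choose $\beta>0$ with $\beta+\beta^{-1}=2M$. The numbers $\beta\omega_a+\beta^{-1}\omega_b$ and $\beta^{-1}\omega_a+\beta\omega_b$ have sum $4MA_{ab}$ and product $4M^2\omega_a\omega_b(1+R_{ab})$. Hence

$$\frac{A_{ab}}{1+R_{ab}}=M\left(\frac{\omega_a\omega_b}{\beta\omega_a+\beta^{-1}\omega_b}+\frac{\omega_a\omega_b}{\beta^{-1}\omega_a+\beta\omega_b}\right).$$

By symmetry, the two fractions contribute equally to $T_1$. The first one equals $\int_0^\infty e^{-t/(\beta\omega_a)}e^{-t\beta/\omega_b}\,dt$. Put $U_t=\exp(-t\beta^{-1}\Gamma^{-1})$ and $V_t=\exp(-t\beta\Gamma^{-1})$. Returning to the basis $(e_\delta)$, in which the $X_j$ are diagonal, we obtain

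$$T_1=2M\int_0^\infty\sum_j\operatorname{tr}(U_tF_jV_tX_j)\,dt=2M\int_0^\infty\sum_{\delta\in S}\langle U_te_\delta,F(\delta)V_te_\delta\rangle\,dt .$$

As $S\subset K$, each $F(\delta)$ is a contraction, so the last integrand is at most $\|U_t\|_{HS}\|V_t\|_{HS}$. Since $\operatorname{tr}\Gamma=1$,

$$\int_0^\infty\|U_t\|_{HS}^2\,dt=\frac\beta2,\qquad\int_0^\infty\|V_t\|_{HS}^2\,dt=\frac1{2\beta}.$$

Consequently $T_1\le M$. The choice $M=1+\frac12\sqrt m\,\lambda^{-1/4}$ completes the proof. ∎

**Passage to polynomials.**

**Proposition 7.** *Let $k\ge1$, $\lambda>0$, $0<\varepsilon\le1$, and let $\xi$ have law $N(0,\lambda I)$. Suppose that there are complex polynomials $p_\xi$ of degree at most $k-1$, depending measurably on $\xi$, such that*

$$\forall\delta\in K,\quad\mathbb E\,\big|e^{i\langle\xi,\delta\rangle}-p_\xi(\delta)\big|^2\le\varepsilon^2 .$$

*Then $\theta_{2k}(K)\le1+\sqrt m\,(\lambda^{-1/4}+6\varepsilon)$.*

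*Proof.* Let $\mu,f$ satisfy (5) with $d=2k$, and put $h(\delta)=\langle f(\delta),\delta\rangle$. By Lemmas 4 and 5, it suffices to bound $\int h\,d\mu$ by the stated quantity.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the restrictions of $\mathcal P_k$. Set $F_j=\Pi f_j\Pi$, where $f_j$ acts by multiplication. Applying (5) to squares shows that $\|F(y)\|\le1$ for $y\in K$.

By (7) and $\sum_jX_j^2\preceq I$, the operator $D=\sum_jF_jX_j$ has norm at most $\sqrt m$. We extend it to complex functions. Since $\Pi$ fixes $p_\xi$ and $X_jp_\xi$,

$$\mathbb E\langle p_\xi,Dp_\xi\rangle=\int sh\,d\m\,,\qquad\text{where } s(\delta)=\mathbb E\,|p_\xi(\delta)|^2$$

and the integral is taken with respect to $\mu$. On the other hand, the functions $\phi_\xi(\delta)=e^{i\langle\xi,\delta\rangle}$ satisfy $\mathbb E\langle\phi_\xi,D\phi_\xi\rangle=\operatorname{tr}(\Gamma D)$. The two expectations differ by at most $\sqrt m\,\varepsilon(2+\varepsilon)$. Proposition 6 therefore gives

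$$\int sh\,d\mu\le1+\sqrt m\,(\lambda^{-1/4}+3\varepsilon). \tag{10}$$

It remains to remove the weight $s$. Let $(q_\ell,y_\ell)$ be the quadratic scheme (4), so that $h=\sqrt m\sum_\ell q_\ell\langle f,y_\ell\rangle$. For $r\in\mathcal P_{2k-2}^+$, applying (5) to each $rq_\ell$ gives

$$\Big|\int rh\,d\mu\Big|\le\sqrt m\int r\,d\mu .$$

Now $s\in\mathcal P_{2k-2}$ and $|1-s|\le3\varepsilon$ on $K$. Thus $1-s=r_+-r_-$, where $r_\pm=\frac12\big(3\varepsilon\pm(1-s)\big)\in\mathcal P_{2k-2}^+$. It follows that $|\int(1-s)h\,d\mu|\le3\varepsilon\sqrt m$. Adding this to (10) proves the proposition. ∎

**The upper bound.** Put $k=\lfloor d/2\rfloor\ge d/3$, and let

$$p_\xi(\delta)=\sum_{l=0}^{k-1}\frac{(i\langle\xi,\delta\rangle)^l}{l!}. \tag{11}$$

The Taylor error is at most $|\langle\xi,\delta\rangle|^k/k!$. Since $|\delta|\le1$ on $K$, its mean square is at most

$$\frac{\lambda^k(2k-1)!!}{(k!)^2}\le\frac{(2\lambda)^k}{k!}\le\Big(\frac{2e\lambda}{k}\Big)^k .$$

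Proposition 7 applies with $\lambda=k/(2e^3)$ and $\varepsilon=e^{-k}$. Finally,

$$\lambda^{-1/4}+6\varepsilon\le\big((2e^3)^{1/4}+6/e\big)\,k^{-1/4}\le7\,d^{-1/4}.$$

**The lower bound.** This is a Cramér–Rao argument. We use two classical facts; see for example [17].

**Theorem (Fejér–Riesz; Bernstein).** *A nonnegative trigonometric polynomial of degree at most $d$ equals $|P(t)|^2$, where $P$ is a finite combination of exponentials $e^{i\nu t}$ with $|\nu|\le d/2$. Any such combination satisfies $\sup_{\mathbb R}|P'|\le\frac d2\sup_{\mathbb R}|P|$.*

The second statement extends to vector-valued $P$ by taking scalar products with unit vectors.

Consider a $(d,\theta)$-scheme and fix $\delta\in K$. Write $q_\ell(\delta\sin t)=|P_\ell(t)|^2$. The vector $(P_\ell(t))_\ell$ has norm $1$, so $\sum_\ell|P_\ell'(0)|^2\le d^2/4$. Also,

$$|\langle\nabla q_\ell(0),\delta\rangle|\le2\sqrt{q_\ell(0)}\,|P_\ell'(0)| .$$

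In particular $\nabla q_\ell(0)=0$ whenever $q_\ell(0)=0$, and we omit these indices. The matrix

$$J=\sum_\ell\frac{\nabla q_\ell(0)\nabla q_\ell(0)^T}{q_\ell(0)}$$

then satisfies $\delta^TJ\delta\le d^2$ on $K$. It is invertible, because differentiating (2) gives $\sum_\ell y_\ell\nabla q_\ell(0)^T=I/\theta$. By (3) and the Cauchy–Schwarz inequality,

$$\frac m\theta\le\Big(\sum_\ell q_\ell(0)\,y_\ell^TJy_\ell\Big)^{1/2}\Big(\sum_\ell\frac{\nabla q_\ell(0)^TJ^{-1}\nabla q_\ell(0)}{q_\ell(0)}\Big)^{1/2}\le d\sqrt m .$$

Hence $\theta\ge\sqrt m/d$, and Theorem 1 is proved. ∎

### 3.3 Proof of Corollary 2

The first inequality follows from the definitions. For the second, we may assume $\gamma(K)<+\infty$. For any real $\gamma'>\gamma(K)$, the map $(G,g-\gamma')$ is admissible for the cone $\mathcal C\times\mathbb R_+$. It therefore has a solution of degree at most $d$ on $\theta^{-1}K$, and $\gamma_d(\theta^{-1}K)\le\gamma'$. Let $\gamma'$ decrease to $\gamma(K)$. ∎

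### 3.4 Proof of Theorem 3

Again put $k=\lfloor d/2\rfloor$.

**Upper bound in (i).** With few vertices, Proposition 7 can be used with $\lambda$ nearly of order $k^2$. Take

$$\lambda=\frac{k^2}{2e^4\log(Nk)} .$$

Let $p_\xi$ be given by (11) if $\max_{\delta\in K}\langle\xi,\delta\rangle\le k/e^2$, and let $p_\xi=0$ otherwise. In the first case, the error on $K$ is at most $(k/e^2)^k/k!\le e^{-k}$. In the second case it equals $1$. As the vertices have Euclidean norm at most $1$, the second case has probability at most

$$N\exp\Big(-\frac{k^2}{2e^4\lambda}\Big)=\frac1k .$$

Proposition 7, with $\varepsilon=\min\{1,\sqrt{2/k}\}$, gives the claim.

**Upper bounds in (ii) and (iii).** Here Maurey's sampling method [15] suffices. For $\delta\in K$, draw $k$ independent points according to the probabilities (4), and let $Y$ be their sum multiplied by $\sqrt m/k$. Then $\mathbb EY=\delta$. The vector $Y$ takes finitely many values $Y_\ell$, with probabilities $\pi_\ell(\delta)$ belonging to $\mathcal P_{2k}^+$.

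Let $\|\cdot\|_K$ be the norm with unit ball $K$. In case (ii), it is the maximum of $N$ linear forms, each bounded by $1$ in absolute value on $K$. Hoeffding's lemma gives

$$\mathbb E\|Y\|_K\le1+\sqrt{2m\log N/k}.$$

In case (iii), $K$ is the Euclidean ball, and computing the variance gives $\mathbb E\|Y\|_K\le1+\sqrt{m/k}$.

Call the relevant bound $\theta$. For each $Y_\ell\ne0$, attach the weight $\pi_\ell\|Y_\ell\|_K/\theta$ to the point $Y_\ell/\|Y_\ell\|_K$. Attach the remaining weight $1-\mathbb E\|Y\|_K/\theta$ to the origin. This is a $(2k,\theta)$-scheme.

**Lower bounds in (ii) and (iii).** We use the following case of the results of [9].

**Theorem (Carbery–Wright).** *For every log-concave probability measure $\eta$ on $\mathbb R^m$ and every $q\in\mathcal P_d$, one has $\|q\|_{L^2(\eta)}\le C^d\|q\|_{L^1(\eta)}$.*

Put $\tau=(2m\log (4N))^{-1/2}$ in case (ii), and $\tau=(4m)^{-1/2}$ in case (iii). A vector with law $N(0,\tau^2I)$ lies in $K$ with probability at least $3/4$. In case (iii) this is Markov's inequality. In case (ii) it is a union bound, since John's theorem shows that each linear form bounded by $1$ on $K$ has Euclidean norm at most $\sqrt m$.

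Let $\eta$ be this Gaussian law conditioned on $K$; it is log-concave. The Euclidean norm of the unconditioned vector has fourth moment at most $3m^2\tau^4$, so

$$\int|\delta|^2\,d\eta\ge\big(1-\tfrac{\sqrt3}{2}\big)\,m\tau^2 .$$

Let $q\in\mathcal P_d^+$ with $\int q\,d\eta=1$, let $y\in K$, and let $t>0$. By the inequalities of Jensen and Cauchy–Schwarz,

$$\exp\Big(t\int q\,\langle y,\delta\rangle\,d\eta\Big)\le\|q\|_{L^2(\eta)}\,\big\|e^{t\langle y,\delta\rangle}\big\|_{L^2(\eta)}\le2\,C^de^{t^2\tau^2}.$$

Taking $t=\sqrt d/\tau$ gives $\int q\,\langle y,\delta\rangle\,d\eta\le C\tau\sqrt d$. Summing over a $(d,\theta)$-scheme, we find

$$\frac{c\,m\tau^2}{\theta}\le\frac1\theta\int|\delta|^2\,d\eta=\sum_\ell\int q_\ell\,\langle y_\ell,\delta\rangle\,d\eta\le C\tau\sqrt d .$$

Thus $\theta\ge c\,m\tau/\sqrt d$, which is the claim in both cases.

**Lower bound in (i).** We test (3) at a random sum of about $d$ short steps, each along a point of the support of $\sigma$. The law of a step comes from the next lemma.

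**Lemma 8.** *There are absolute constants $\kappa,C_0>0$ and, for each $d\ge1$, a random pair $(s,\epsilon)\in[-\frac12,\frac12]\times\{-1,1\}$ with $\mathbb E|s|\le C_0/d$, such that every real univariate polynomial $q$ of degree at most $d$ satisfies*

$$q'(0)=\kappa d\ \mathbb E[\epsilon\,q(s)]. \tag{12}$$

*If moreover $q\ge0$ on $[-\frac12,\frac12]$, then*

$$|q'(0)|\le2\kappa d\,\sqrt{q(0)\,\mathbb E\,q(s)}. \tag{13}$$

*Proof.* Fix a real even Schwartz function $\chi$ with $\int\chi(t)e^{i\nu t}dt=1$ for $|\nu|\le1$, and put $\psi=-\chi'$. Every finite combination $P$ of exponentials $e^{i\nu t}$ with $|\nu|\le d$ satisfies

$$P'(0)=d\int\psi(t)P(t/d)\,dt. \tag{14}$$

Let $t$ be random with density $|\psi|/\|\psi\|_1$. Set $s=\frac12\sin(t/d)$, $\epsilon=\operatorname{sign}\psi(t)$ and $\kappa=2\|\psi\|_1$. Then $\mathbb E|s|\le\mathbb E|t|/(2d)$.

Applying (14) to $q(\frac12\sin t)$ gives (12). For (13), write $q(\frac12\sin t)=|P(t)|^2$ by the Fejér–Riesz theorem. Then $|q'(0)|\le4|P(0)||P'(0)|$, while (14) gives $|P'(0)|\le d\,\|\psi\|_1\sqrt{\mathbb E\,q(s)}$. ∎

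Consider a $(d,\theta)$-scheme. Writing each of its points as a convex combination of vertices, we may assume that $y_1,\dots,y_N$ are the vertices of $K$. Since $y_\ell=m\int\langle y_\ell,z\rangle z\,d\sigma(z)$, identity (3) reads, at every point $u$,

$$\frac1\theta=\sum_\ell\int\langle y_\ell,z\rangle\,\langle\nabla q_\ell(u),z\rangle\,d\sigma(z). \tag{15}$$

Put $r=1+\lfloor d/(4C_0)\rfloor$, so that $cd\le r\le Cd$, and define

$$\tau=\sqrt{r/m},\qquad Z_\ell=\{z:|\langle y_\ell,z\rangle|>\tau\}.$$

Because $\int\langle y_\ell,z\rangle^2d\sigma\le1/m$, we have $\sigma(Z_\ell)\le1/r$.

For $1\le j\le r$, take pairs $(s_j,\epsilon_j)$ as in Lemma 8 and points $z_j$ with law $\sigma$, all independent. Put

$$v=\sum_js_jz_j,\qquad u_j=v-s_jz_j,\qquad E_j=\Big\{\sum_{j'\ne j}|s_{j'}|\le\tfrac12\Big\}.$$

By Markov's inequality, $\mathbb P(E_j)\ge\frac12$. On $E_j$, we have $u_j+sz\in K$ for all $z\in K$ and $|s|\le\frac12$. Let $\mathbb E_j$ denote expectation over $(s_j,\epsilon_j,z_j)$ only.

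On $E_j$, use (15) at $u=u_j$, and apply Lemma 8 to the polynomials $s\mapsto q_\ell(u_j+sz)$. For $z\notin Z_\ell$ we use (12). For $z\in Z_\ell$ we use (13), followed by the Cauchy–Schwarz inequality in $(\ell,z)$ and the bound $\sum_\ell q_\ell(u_j)\int\langle y_\ell,z\rangle^2d\sigma\le1/m$. This gives

$$\frac1\theta\le\kappa d\ \mathbb E_j\sum_\ell q_\ell(v)\,\epsilon_j\langle y_\ell,z_j\rangle\mathbf 1_{z_j\notin Z_\ell}+\frac{2\kappa d}{\sqrt m}\Big(\mathbb E_j\sum_\ell q_\ell(v)\mathbf 1_{z_j\in Z_\ell}\Big)^{1/2}. \tag{16}$$

Define

$$W_\ell=\sum_j\mathbf 1_{E_j}\,\epsilon_j\langle y_\ell,z_j\rangle\mathbf 1_{z_j\notin Z_\ell},\qquad B_\ell=\sum_j\mathbf 1_{E_j}\mathbf 1_{z_j\in Z_\ell}.$$

If some $E_j$ occurs, then $v\in K$ and $(q_\ell(v))_\ell$ is a probability vector. Otherwise all $W_\ell$ and $B_\ell$ vanish. Integrating (16) over $E_j$, averaging in $j$ and using the concavity of the square root, we obtain

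$$\frac1{2\theta}\le\frac{\kappa d}{r}\,\mathbb E\max_\ell|W_\ell|+\frac{2\kappa d}{\sqrt{mr}}\Big(\mathbb E\max_\ell B_\ell\Big)^{1/2}. \tag{17}$$

Condition on all the pairs $(s_j,\epsilon_j)$. By the symmetry of $\sigma$, the variable $W_\ell$ is then a sum of independent centered terms, each bounded by $\tau$, with total variance at most $r/m=\tau^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\,e^{\pm W_\ell/\tau}\le e$. Likewise, $\sigma(Z_\ell)\le1/r$ gives $\mathbb E\,e^{B_\ell}\le e^2$. By Jensen's inequality,

$$\mathbb E\max_\ell|W_\ell|\le\tau\log(2eN),\qquad\mathbb E\max_\ell B_\ell\le2+\log N .$$

Substituting in (17) yields $1/\theta\le C\sqrt{d/m}\,\log N$. Theorem 3 is proved. ∎
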